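\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\bH}{\bar H_\ell}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wasserstein Continuity of Generalized Entropy Rate\\ and Sequential Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shannon entropy per symbol of a random sequence changes little when a small fraction $\eps$ of the symbols is altered, however long the sequence is. We ask what happens to the generalized entropy, that is, to the least expected loss of sequential prediction under an arbitrary loss function. For every loss on a finite alphabet, we determine the exact modulus of continuity in the normalized Wasserstein distance and the exact worst-case minimax excess risk of prediction over a Wasserstein ball. For binary zero-one loss both equal $\frac12-h_2^{-1}(\log 2-h_2(\eps))$. For a nontrivial bounded loss, the modulus has the Shannon order $\eps\log(1/\eps)$ if and only if the loss is mixable, and the sharp constant is the reciprocal of the mixability constant. In general it can have order $\sqrt{\eps\log(1/\eps)}$. We compute the coefficient of this term at every stationary ergodic source. It is zero for increases of the entropy, while for decreases, and for the minimax excess risk, it is determined by the ties between optimal actions. An explicit predictor attains the worst-case minimax excess risk to first order.
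\end{abstract}

\section{Introduction}
\subsection{Generalized entropy of a sequence}
Fix a finite set $\sZ$ with $|\sZ|\ge2$, an action space $\sA$, and a loss $\ell:\sZ\times\sA\to[0,\infty)$. The generalized entropy \cite{GD} of a distribution $p$ on $\sZ$ is $H_\ell(p)\deq\inf_a\E_p[\ell(Z,a)]$, and its conditional version is $H_\ell(Y|U)\deq\E[H_\ell(P_{Y|U})]$. For $Z^n\sim P$ we study the entropy per symbol
\begin{align}
\bH(P)\deq\frac1n\sum_{t=1}^nH_\ell(Z_t|Z^{t-1}).
\end{align}
A predictor $\psi$ chooses its action at time $t$ from $z^{t-1}$ and incurs the average loss $\bar\ell(z^n,\psi)\deq\frac1n\sum_t\ell(z_t,\psi(z^{t-1}))$. Since $\bH(P)=\inf_\psi\E_P[\bar\ell(Z^n,\psi)]$, the function $\bH$ is itself a generalized entropy, with predictors as actions. Three cases are familiar.
\begin{itemize}[leftmargin=*]
\item For the log loss, with $\sA$ the positive distributions on $\sZ$, it is the Shannon entropy $H(Z^n)/n$.
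\item For the quadratic loss, it is the average one-step prediction variance.
\item For the zero-one loss, it is the least expected fraction of prediction errors \cite{FMG}.
\end{itemize}
For a stationary process, its limit as $n\to\infty$ is the generalized entropy rate \cite{GN}.

\subsection{Continuity in Wasserstein distance}\label{sec:question}
Let $d$ be a metric on $\sZ$, scaled so that distinct points are at distance at least $1$. For distributions $P$ and $Q$ on $\sZ^n$, put
\[
\bar d(P,Q)\deq\min_{X^n\sim Q,\;Y^n\sim P}\ \frac1n\sum_{t=1}^n\E[d(X_t,Y_t)].
\]
For the Hamming metric this is Ornstein's distance, the expected fraction of symbols that must be altered to turn one source into the other. Logarithms are natural, and $h_2$ is the binary entropy function. Let
\[
\phi(\eps)\deq h_2(\eps)+\eps\log(|\sZ|-1)\quad\text{for }\eps\le1-1/|\sZ|,
\]
and $\phi(\eps)\deq\log|\sZ|$ for larger $\eps$. By Fano's inequality and the chain rule, $\bar d(P,Q)\le\eps$ implies that the Shannon entropies per symbol differ by at most $\phi(\eps)$, for every $n$. Our question is what replaces $\phi$ for other losses.

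The continuity bounds of Xu \cite{Xu} mostly proceed by evaluating, under $P$, the action that is optimal under $Q$. That approach fails here. Take binary zero-one loss and $n\ge3$. Under $Q$, let $X_1=1$ with probability $1/n$, and let each later symbol be $X_1$ flipped independently with probability $1/n$. The unique Bayes predictor guesses $0$ and then repeats the first symbol. The point mass $P$ at $10\cdots0$ has $\bar d(P,Q)\le3/n$, yet under $P$ this predictor errs at every step.

Nevertheless, $\bH$ is continuous uniformly in $n$. Theorem~\ref{th:modulus} gives the best possible modulus. For example, altering $1\%$ of a binary sequence can change the optimal error rate by about $16.6$ percentage points, and no more. Theorem~\ref{th:small} identifies the bounded losses whose modulus has the same order as $\phi$. Theorem~\ref{th:local} describes the behavior near an arbitrary stationary ergodic source.

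\subsection{Applications to prediction with distribution shift}
Suppose that a predictor is designed from a model $Q$ and used under an unknown $P$ with $\bar d(P,Q)\le\eps$. In the example above, the Bayes predictor of $Q$ has excess risk $1$. Section~\ref{sec:shift} determines how small the excess risk can be made: exactly for the worst $Q$ (Theorem~\ref{th:risk}), and up to $o(\sqrt{\eps\log(1/\eps)})$ for every stationary ergodic $Q$ (Theorem~\ref{th:risklocal}). Theorem~\ref{th:explicit} gives an explicit predictor.

\subsection{Novelty}
Continuity of Shannon entropy in $\bar d$ is classical \cite{Shields}. Related bounds are known for differential entropy \cite{PW} and for edit distance \cite{DKL}. To our knowledge, neither the modulus for a general loss nor the corresponding minimax excess risk has been determined before.

The closest work concerns communication through actions in repeated games, by Gossner, Hern\'andez and Neyman \cite{GHN} and Cuff and Zhao \cite{CZ}. For an i.i.d.\ $Q$, minimizing $\bH(P)$ over a $\bar d$-ball can be cast as an instance of \cite[Theorem~5.1]{CZ}. Our information constraint is a conditional form of theirs, Lemma~\ref{lm:upper} adapts their converse to sources with memory, and we use their idea of placing advice about each block in the preceding block. The lower bound in Theorem~\ref{th:modulus} could also be assembled from their results.

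The excess risk requires more, namely many predictable perturbations of one source whose mixture is unpredictable. We obtain them by encrypting the advice with a key extracted from noise. This construction also applies to sources with arbitrary memory, where a separate argument (Lemma~\ref{lm:transfer}) controls the damage done to the predictor's knowledge of the past. Other borrowed ideas are credited where they are used.

\section{Bounds on entropy difference}
The function $H_\ell$ is concave and upper semicontinuous on a simplex, hence continuous \cite[Theorem~10.2]{Rock}. Fix a concave nondecreasing $\beta$ with $\beta(0+)=0$ and $|H_\ell(p)-H_\ell(p')|\le\beta(\TV(p,p'))$. If $\ell\in[0,1]$, one can take $\beta(s)=s$ \cite[Theorem~1]{Xu}. Pinsker's and Jensen's inequalities give
\begin{align}\label{eq:pinsker}
0\le H_\ell(Y|U)-H_\ell(Y|U,V)\le\beta\big(\sqrt{I(Y;V|U)/2}\big).
\end{align}

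\begin{definition}
A tuple $(U,V,X,Y)$ of finite-valued random variables with $X,Y\in\sZ$ is $\eps$-admissible if
\begin{align}\label{eq:adm}
\E[d(X,Y)]\le\eps\qquad\text{and}\qquad I(Y;V|U)\le H(Y|X,U).
\end{align}
Taking suprema over such tuples, define
\[
\omega(\eps)\deq\sup\big\{H_\ell(X|U)-H_\ell(Y|U,V)\big\},\qquad
\rho(\eps)\deq\sup\big\{H_\ell(Y|U)-H_\ell(Y|U,V)\big\}.
\]
\end{definition}
By \emph{time sharing} we mean choosing one of two tuples at random and recording the choice in $U$. This averages every quantity in the definition.

\subsection{The exact modulus of continuity}
\subsubsection{General results}
\begin{theorem}\label{th:modulus}
Let $\omega_n(\eps)$ be the supremum of $|\bH(P)-\bH(Q)|$ over $P,Q$ on $\sZ^n$ with $\bar d(P,Q)\le\eps$. For every $\eps>0$,
\[
\sup_n\omega_n(\eps)=\lim_{n\to\infty}\omega_n(\eps)=\omega(\eps).
\]
The limit is unchanged if $Q$ is required to be a product distribution.
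\end{theorem}
We begin with the upper bound.

\begin{lemma}\label{lm:upper}
For every $n$, $\omega_n(\eps)\le\omega(\eps)\le\beta(\eps)+\beta(\sqrt{\phi(\eps)/2})$.
\end{lemma}
\begin{proof}
Couple $X^n\sim Q$ and $Y^n\sim P$ optimally, and let $T$ be independent and uniform on $\{1,\dots,n\}$. Set $U=(T,X^{T-1})$, $V=Y^{T-1}$, $X=X_T$ and $Y=Y_T$. Expanding both sides of $H(X^n)\le H(X^n,Y^n)$ gives
\[
H(X|U)\le H(X,Y|U,V)\le H(Y|U,V)+H(X|Y,U).
\]
Thus $I(X;Y|U)\le H(Y|U,V)$. Subtracting both sides from $H(Y|U)$ shows that the tuple is $\eps$-admissible. Moreover, $\bH(Q)=H_\ell(X|U)$ and $\bH(P)\ge H_\ell(Y|U,V)$. The first inequality follows by symmetry in $P$ and $Q$.

For an admissible tuple, $\PP[X\ne Y]\le\eps$, so $|H_\ell(X|U)-H_\ell(Y|U)|\le\beta(\eps)$. Fano's inequality gives $I(Y;V|U)\le\phi(\eps)$. Now apply \eqref{eq:pinsker}.
\end{proof}

Our operational lower bounds all use the next construction. It writes a noisy version of a source, up to a small error, as a mixture of sources that are close to the original and easier to predict.

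\begin{lemma}\label{lm:key}
Let $(X_t)_{t\ge1}$ have identically distributed consecutive blocks $X_{(1)},X_{(2)},\dots$ of length $b$. Pass the blocks independently through a channel on $\sZ^b$ to obtain $Y_{(1)},Y_{(2)},\dots$, and let $Q_n,P_n$ be the laws of $X^n,Y^n$. Suppose that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\frac1n\sum_{t\le n}d(X_t,Y_t)$ converges in probability to a constant less than $\eps$;
\item some $g:\sZ^b\to\mathbb Z_M$ satisfies $\E[\TV(P_{g(Y_{(1)})|X_{(1)}},{\rm Unif})]\le\delta$;
\item there are predictors $\psi^m$, $m\in\mathbb Z_M$, whose actions have losses at most $B$, with $\E[\min_m\bar\ell(Y_{(1)},\psi^m)]\le D$.
\end{enumerate}
Then for all large $n$ there is a finite mixture $P'=\sum_w\pi_wP^w$ with $\bar d(P^w,Q_n)\le\eps$ for every $w$, such that, as $n\to\infty$,
\[
\sum_w\pi_w\bH(P^w)\le D+B\delta+o(1),\qquad \bH(P')=\bH(P_n)+o(1).
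\]
\end{lemma}
\begin{proof}
Let $J=\lfloor n/b\rfloor$, and let $f(y^b)$ be an index minimizing $\bar\ell(y^b,\psi^m)$. Conditionally on the whole process $X$, construct independent pairs $(Y_{(j)},K_j)$ in which $K_j$ is uniform on $\mathbb Z_M$ and maximally coupled with $g(Y_{(j)})$. Then $\PP[K_j\ne g(Y_{(j)})]\le\delta$. Define $W=(W_1,\dots,W_{J-1})$ by
\[
W_j=K_j+f(Y_{(j+1)})\pmod M.
\]
Given $X$ and the pairs with index greater than $j$, the variable $W_j$ is uniform, while $W_{j+1},\dots,W_{J-1}$ are determined. Hence $W$ is uniform given $X$, and so is independent of $X$.

Let $P^w$ be the law of $Y^n$ given $W=w$. A predictor for $P^w$ may use $\psi^m$ on block $j+1$ with $m=w_j-g(Y_{(j)})$. This index equals $f(Y_{(j+1)})$ whenever $K_j=g(Y_{(j)})$. Allowing for the first block and an incomplete last block,
\begin{align}\label{eq:avg}
\E[\bH(P^W)]\le D+B\delta+2bB/n.
\end{align}
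Since $X^n$ still has law $Q_n$ given $W=w$,
\[
\bar d(P^w,Q_n)\le\E\Big[\frac1n\sum_td(X_t,Y_t)\,\Big|\,W=w\Big].
\]
The convergence in (a) holds in $L^1$, and conditioning contracts $L^1$. Therefore $\bar d(P^W,Q_n)\le\eps$ with probability tending to one. Let $\pi$ be the law of $W$ conditioned on this event. As $\bH\ge0$, the first conclusion follows from \eqref{eq:avg}. Finally, $\TV(P',P_n)\to0$, so $\bar d(P',P_n)\to0$, and Lemma~\ref{lm:upper} gives the second.
\end{proof}

Conditions (b) and (c) are supplied by two standard results: the leftover hash lemma \cite{ILL} and the type covering lemma \cite[Lemma~9.1]{CK}. We use them in the following forms.

\begin{fact}\label{f:hash}
Suppose $-\frac1b\log P_{Y^b|X^b}(Y^b|X^b)\to r'$ in probability, and $0<r<r'$. With $M=\lceil e^{br}\rceil$, there are maps $g_b:\sZ^b\to\mathbb Z_M$ such that $\E[\TV(P_{g_b(Y^b)|X^b},{\rm Unif})]\to0$.
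\end{fact}

\begin{fact}\label{f:cover}
Let $(S,V)$ be finite-valued, let $c(s,v)\ge0$, and let $r>I(S;V)$. If the empirical distribution of $S^b$ converges in probability to $P_S$, there are sets $\mathcal C_b$ of at most $e^{br}$ words such that
$\limsup_b\E[\min_{v^b\in\mathcal C_b}\frac1b\sum_tc(S_t,v_t)]\le\E[c(S,V)]$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{th:modulus}]
Consider a tuple with $U,V,X$ constant and $Y\ne X$ with small positive probability. It satisfies both constraints in \eqref{eq:adm} strictly. By time sharing with it, the suprema defining $\omega$ and $\rho$ may be restricted to tuples for which both constraints are strict.

Fix such a tuple, a number $r$ with $I(Y;V|U)<r<H(Y|X,U)$, and $\zeta>0$. Choose actions $a(u,v)$ with $\E[\ell(Y,a(U,V))]\le H_\ell(Y|U,V)+\zeta$, and let $B\ge1$ bound their losses. Take deterministic words $u^b$ whose empirical distributions tend to $P_U$. Generate independent pairs $(X_t,Y_t)$, using $P_{XY|U=u_i}$ at position $i$ of each block.

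For large $b$, condition (a) of Lemma~\ref{lm:key} holds by the law of large numbers. Fact~\ref{f:hash} gives (b) with $M=\lceil e^{br}\rceil$ and $\delta=\zeta/B$. Apply Fact~\ref{f:cover} separately on each set $\{i:u_i=u\}$ and take the product of the codebooks. Let a codeword $v^b$ prescribe the action $a(u_i,v_i)$ at position $i$. This gives (c) with $D=H_\ell(Y|U,V)+2\zeta$.

Both $Q_n$ and $P_n$ are products, so for large $b$ the limits of $\bH(Q_n)$ and $\bH(P_n)$ are within $\zeta$ of $H_\ell(X|U)$ and $H_\ell(Y|U)$, respectively. Some component in Lemma~\ref{lm:key} therefore satisfies
\[
\bH(Q_n)-\bH(P^w)\ge H_\ell(X|U)-H_\ell(Y|U,V)-4\zeta-o(1).
\]
Thus $\liminf_n\omega_n(\eps)\ge\omega(\eps)$, and Lemma~\ref{lm:upper} completes the proof.
\end{proof}

\noindent{\bf Remark.} The function $\omega$ is also the exact modulus of the entropy rate on stationary ergodic processes, with distance $\sup_n\bar d(P_n,Q_n)$. The upper bound passes to the limit. For the lower bound, concatenate independent copies of a nearly extremal coupled pair on $\sZ^n$ and apply a uniform random shift. The resulting pair is stationary and ergodic. By \eqref{eq:pinsker}, revealing the shift changes $\bH$ at horizon $N$ by at most $\beta(\sqrt{(\log n)/(2N)})$, so the two entropy rates equal the original entropies per symbol.

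\subsubsection{Examples}
In these examples $d$ is the Hamming metric. For the log loss, \eqref{eq:adm} bounds the two objectives by $H(X|Y,U)$ and $H(Y|X,U)$, so $\omega,\rho\le\phi$. Equality holds for $\omega$ by taking $Y$ constant, and for $\rho$ by taking $X$ constant and $V=Y$. This recovers the Shannon bound.

\begin{corollary}\label{co:binary}
Let $\sZ=\{0,1\}$ and $0<\eps\le\frac12$. Define $\alpha_\eps\in[0,\frac12]$ by $h_2(\alpha_\eps)+h_2(\eps)=\log2$. Then
\[
\omega(\eps)=\rho(\eps)=
\begin{cases}
\frac12-\alpha_\eps&\text{for the zero-one loss},\\
(\frac12-\alpha_\eps)^2&\text{for the quadratic loss with }\sA=[0,1].
\end{cases}
\]
\end{corollary}
\begin{proof}
In both cases $H_\ell({\rm Bernoulli}(p))=G(h_2(p))$ with $G$ convex and increasing. For the zero-one loss, $G=h_2^{-1}$. For the quadratic loss, this follows from $h_2(p)=\log2-\sum_{k\ge1}x^k/(2k(2k-1))$ with $x=1-4p(1-p)$. The function $\Phi(s)=G(\log2)-G(\log2-s)$ is concave and increasing, and $G(s)-G(s')\le\Phi((s-s')_+)$. The claimed value is $\Phi(h_2(\eps))$.

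By Jensen's inequality, $H_\ell(Y|V,U=u)\ge G(H(Y|V,U=u))$. Hence
\begin{align}\label{eq:Phi}
H_\ell(Y|U)-H_\ell(Y|U,V)\le\Phi(I(Y;V|U)),
\end{align}
which gives the upper bound on $\rho$. For $\omega$, put $\eps_u=\PP[X\ne Y|U=u]$. Conditionally on $U=u$,
\[
H(X)-H(Y|V)=H(X|Y)-H(Y|X)+I(Y;V)\le\big[h_2(\eps_u)-H(Y|X)\big]+I(Y;V).
\]
The right side is nonnegative, and its mean over $u$ is at most $h_2(\eps)$ by \eqref{eq:adm}. The positive part of the left side thus has mean at most $h_2(\eps)$, and concavity gives $\omega(\eps)\le\Phi(h_2(\eps))$.

Both bounds are attained with $U$ constant, $Y$ uniform, and $X,V$ obtained by flipping $Y$ with probabilities $\eps,\alpha_\eps$.
\end{proof}

\subsection{Small perturbations and mixability}\label{sec:small}
In this subsection and the next, $d$ is the Hamming metric and $\ell\in[0,1]$. We write
\[
\Lambda\deq\eps\log(1/\eps).
\]
Let $\cL\subset[0,1]^\sZ$ be the closed convex hull of the loss vectors $\ell(\cdot,a)$. Since $H_\ell(p)=\min_{L\in\cL}\ip Lp$, we may regard its elements as actions. Following Vovk \cite{Vovk}, call the loss $\eta$-\emph{mixable} if for every finitely supported distribution $\nu$ on $\cL$ there is $L^*\in\cL$ such that
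\begin{align}\label{eq:mix}
L^*(z)\le-\frac1\eta\log\int e^{-\eta L(z)}\nu({\rm d}L)\qquad\text{for all }z.
\end{align}
Let $\eta_\ell$ be the supremum of such $\eta>0$, or zero if there is none. We also need the largest value of information in the sense of Stratonovich \cite{Strat},
\[
\Gamma(r)\deq\sup\{H_\ell(Y|U)-H_\ell(Y|U,V):I(Y;V|U)\le r\}.
\]
It is nondecreasing, vanishes at zero, and is concave by time sharing.

\begin{theorem}\label{th:small}
If $H_\ell$ is not affine, then as $\eps\to0$,
\[
\omega(\eps)\sim\rho(\eps)\sim\Gamma(\Lambda),\qquad
\frac{\omega(\eps)}{\eps\log(1/\eps)}\to\frac1{\eta_\ell}\in(0,\infty].
\]
In particular, the modulus is never $O(\eps)$, and it is $O(\phi(\eps))$ if and only if the loss is mixable.
\end{theorem}
\begin{proof}
As in Lemma~\ref{lm:upper}, $|\omega(\eps)-\rho(\eps)|\le\eps$ and $\rho(\eps)\le\Gamma(\phi(\eps))$. For a lower bound, fix $\theta\in(0,1)$ and time share two tuples. With probability $\theta$, let $X,V$ be constant, and let $Y$ equal $X$ except that it takes one other value with probability $\eps/\theta$. Otherwise use $X=Y$ and any $(U,V,Y)$ with $I(Y;V|U)\le\theta h_2(\eps/\theta)$. The result is admissible, so
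\[
\rho(\eps)\ge(1-\theta)\Gamma(\theta h_2(\eps/\theta)).
\]
Both $\phi(\eps)$ and $\theta h_2(\eps/\theta)$ are asymptotic to $\Lambda$. Concavity gives $\Gamma(r')/\Gamma(r)\to1$ whenever $r'/r\to1$. Letting $\theta\to0$ proves $\rho(\eps)\sim\Gamma(\Lambda)$.

Next, as $r\to0$,
\[
\frac{\Gamma(r)}r\to\gamma^*\deq\sup_{I(Y;V)>0}\frac{H_\ell(Y)-H_\ell(Y|V)}{I(Y;V)}.
\]
The upper bound follows by conditioning on $U$, and the lower bound by time sharing with a constant tuple. Since $H_\ell$ is not affine, $\gamma^*>0$. Thus $\eps=o(\Gamma(\Lambda))$ and $\omega\sim\rho$.

It remains to show $\gamma^*=1/\eta_\ell$, a form of the curvature criterion for mixability \cite{ERW,MW}. By the minimax theorem, \eqref{eq:mix} has a solution exactly when, for every $p$, $H_\ell(p)$ is at most the $p$-mean of its right side. By the Gibbs variational principle, this mean equals
\[
\min_{P_{L|Y}}\big\{\E[L(Y)]+\eta^{-1}D(P_{L|Y}\|\nu\,|\,p)\big\},\qquad Y\sim p.
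\]
Minimizing over $\nu$ turns the divergence into $I(Y;L)$. So the loss is $\eta$-mixable exactly when $H_\ell(Y)\le\E[L(Y)]+I(Y;L)/\eta$ for every $Y$ and every finite-valued random $L\in\cL$. This holds if $\gamma^*\le1/\eta$, by taking $V=L$. Conversely, it implies $\gamma^*\le1/\eta$, by taking $L$ optimal given $V$ and using data processing.
\end{proof}

\subsection{Continuity at a fixed source}
\subsubsection{General results}
Let $\cL(p)\deq\{L\in\cL:\ip Lp=H_\ell(p)\}$ be the set of optimal loss vectors at $p$. For a distribution $\nu$ on $\cL$ with mean $\bar L_\nu$, define
\[
\sigma^2(p,\nu)\deq\int{\rm Var}_p[L(Z)-\bar L_\nu(Z)]\,\nu({\rm d}L),\qquad
\kappa(p)\deq\max_{\nu\text{ on }\cL(p)}\sigma(p,\nu).
\]
Then $0\le\kappa(p)\le\frac12$, and $\kappa(p)>0$ exactly when two optimal loss vectors differ on the support of $p$.

Fix a stationary ergodic source $(X_t)_{t\in\mathbb Z}$, and let $Q_n$ be the law of $X^n=X_1^n$. Put
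\[
p_t\deq P_{X_t|X_{-\infty}^{t-1}},\qquad H_*\deq\E[H_\ell(p_0)],\qquad \kappa_Q\deq\sqrt{\E[\kappa(p_0)^2]}.
\]
Martingale convergence gives $\bH(Q_n)\to H_*$. We write $a_n(\eps)\simeq a'_n(\eps)$ if $\limsup_n|a_n(\eps)-a'_n(\eps)|=o(\sqrt\Lambda)$ as $\eps\to0$.

\begin{theorem}\label{th:local}
For every stationary ergodic source,
\[
\sup_{\bar d(P,Q_n)\le\eps}\bH(P)\simeq H_*,\qquad
\inf_{\bar d(P,Q_n)\le\eps}\bH(P)\simeq H_*-\kappa_Q\sqrt{2\eps\log(1/\eps)}.
\]
\end{theorem}
No mixing rate or positivity of the source is assumed. The proof uses two lemmas, proved in the appendices.

\begin{lemma}\label{lm:value}
For $\gamma\ge2$, let $g_\gamma(p)\deq\max_{\nu}\{\frac12\sigma^2(p,\nu)-\gamma(\ip{\bar L_\nu}p-H_\ell(p))\}$, where $\nu$ ranges over distributions on $\cL$. If $Y\sim p$ and $V$ is finite-valued, then
\[
H_\ell(Y)-H_\ell(Y|V)\le\gamma I(Y;V)+g_\gamma(p)/\gamma+2/\gamma^2.
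\]
The functions $g_\gamma$ are continuous with values in $[0,\frac18]$. As $\gamma\to\infty$, $g_\gamma\downarrow\kappa^2/2$ pointwise and $\max_pg_\gamma(p)\downarrow\max_p\kappa(p)^2/2$.
\end{lemma}

Call $Y^n$ an $\eps$-\emph{perturbation} if $\frac1n\sum_t\PP[X_t\ne Y_t]\le\eps$ and $Y^n$ is conditionally independent of $X_{-\infty}^0$ given $X^n$. Every $P$ with $\bar d(P,Q_n)\le\eps$ is the law of one.

\begin{lemma}\label{lm:transfer}
Every $\eps$-perturbation satisfies
\begin{align}\label{eq:leak}
\sum_{t=1}^nI(X_t;Y^{t-1}|X_{-\infty}^{t-1})\le n\phi(\eps).
\end{align}
Let $p'_t=P_{Y_t|Y^{t-1}}$. For every Borel map $p\mapsto L(p)\in\cL$, uniformly over $\eps$-perturbations,
\begin{align}\label{eq:transfer}
\frac1n\sum_{t=1}^n\E\ip{L(p_t)}{p'_t}\simeq\E\ip{L(p_0)}{p_0}.
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:local}]
The Borel selections below exist by the measurable maximum theorem \cite[Theorem~18.19]{AB}.

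\emph{Step 1: the supremum.} Select $L(p)\in\cL(p)$. Since $H_\ell(p'_t)\le\ip{L(p_t)}{p'_t}$, the upper bound follows from \eqref{eq:transfer}. The choice $P=Q_n$ gives the lower bound.

\emph{Step 2: lower bound on the infimum.} For any $\eps$-perturbation,
\begin{align}\label{eq:replace}
H_\ell(Y_t|Y^{t-1})\ge H_\ell(X_t|X_{-\infty}^{t-1},Y^{t-1})-\PP[X_t\ne Y_t].
\end{align}
Apply Lemma~\ref{lm:value} to $X_t$ conditionally on $X_{-\infty}^{t-1}$, with $V=Y^{t-1}$. By \eqref{eq:leak},
\[
H_*-\bH(P)\le\eps+\gamma\phi(\eps)+\E[g_\gamma(p_0)]/\gamma+2/\gamma^2.
\]
Take $\gamma=s/\sqrt{2\Lambda}$ with $s>0$ fixed. After division by $\sqrt{2\Lambda}$, the right side tends to $s/2+\kappa_Q^2/(2s)$, whose infimum over $s$ is $\kappa_Q$.

\emph{Step 3: nearly optimal predictors for a noisy source.} We may assume $\kappa_Q>0$. Fix $m\ge2$. Select $L^1(p),\dots,L^m(p)\in\cL(p)$ so that their empirical distribution $\nu_p$ maximizes $\sigma^2(p,\nu_p)$. Comparison with $m$ independent draws from an optimal $\nu$ shows that
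\begin{align}\label{eq:sigma}
\sigma_m^2\deq\E[\sigma^2(p_0,\nu_{p_0})]\ge(1-1/m)\kappa_Q^2.
\end{align}
Obtain $(Y_t)_{t\in\mathbb Z}$ by replacing each $X_t$, independently with probability $\eps'=\eps-\eps^2$, by a uniformly chosen different symbol. The pair $(X,Y)$ is stationary and ergodic. For a window length $k$, define
\[
\hat L^v\deq\E[L^v(p_0)|Y_{-k}^{-1}]\in\cL,\qquad S\deq Y_{-k}^0,\qquad c(S,v)\deq\hat L^v(Y_0).
\]
Then $\E[c(S,v)]=\E\ip{L^v(p_0)}{P_{Y_0|Y_{-k}^{-1}}}$. This converges as $k\to\infty$ by martingale convergence. By stationarity, its Ces\`aro means are the left side of \eqref{eq:transfer}. We can therefore choose $k=k(\eps)\ge1/\eps$ such that
\begin{align}\label{eq:base}
\E[c(S,v)]=H_*+o(\sqrt\Lambda),\qquad v=1,\dots,m.
\end{align}

Also, $\hat L^v-L^v(p_0)\to0$ in $L^2$ as $\eps\to0$. Indeed, $L^v(p_0)$ can be approximated arbitrarily well by a bounded function of a fixed window $X_{-j}^{-1}$. That window equals $Y_{-j}^{-1}$ with probability at least $1-j\eps$, and $\hat L^v$ is the best $L^2$ approximation based on $Y_{-k}^{-1}$. Put $F(S,v)=c(S,v)-\frac1m\sum_{v'}c(S,v')$. Since $\PP[Y_0\ne X_0]\to0$ and all the $L^v(p_0)$ have the same $p_0$-mean,
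\[
\hat\sigma^2\deq\frac1m\sum_v\E[F(S,v)^2]\to\sigma_m^2.
\]

\emph{Step 4: advice on which predictor to follow.} Fix $\theta\in(0,1)$ and let $\lambda=\theta\sqrt{2\Lambda}/\sigma_m$. For small $\eps$, the formula $\PP[V=v|S]=(1-\lambda F(S,v))/m$ defines a channel. Comparing it with the uniform distribution and expanding $(1-x)\log(1-x)$ gives
\[
I(S;V)\le\lambda^2\hat\sigma^2/2+O(\lambda^3)=(\theta^2+o(1))\Lambda.
\]
For small $\eps$, this is less than $H(Y_0|X_0)=\phi(\eps')\sim\Lambda$. By \eqref{eq:base},
\[
\E[c(S,V)]=\frac1m\sum_v\E[c(S,v)]-\lambda\hat\sigma^2=H_*-\theta\sigma_m\sqrt{2\Lambda}+o(\sqrt\Lambda).
\]
Now fix $\eps$ and a rate $r$ between $I(S;V)$ and $\phi(\eps')$. Apply Fact~\ref{f:hash} to the noise channel. Apply Fact~\ref{f:cover} to $S_t=Y_{t-k}^t$, $k<t\le b$, whose empirical distribution converges by ergodicity. A codeword prescribes the action $\hat L^{v_t}$, evaluated on $Y_{t-k}^{t-1}$, at each time $t>k$ of a block. For large $b$, Lemma~\ref{lm:key} applies with $B=1$, $\delta=\eps$ and $D=\E[c(S,V)]+\eps$. It gives mixtures of laws within distance $\eps$ of $Q_n$ such that
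\begin{align}\label{eq:localmix}
\limsup_n\sum_w\pi_w\bH(P^w)\le H_*-\theta\sigma_m\sqrt{2\Lambda}+o(\sqrt\Lambda).
\end{align}
Some component has entropy at most the average. Since $\theta$ and $m$ are arbitrary, \eqref{eq:sigma} completes the proof.
\end{proof}

\begin{corollary}\label{co:kappa}
As $\eps\to0$, both $\omega(\eps)/\sqrt{2\Lambda}$ and $\rho(\eps)/\sqrt{2\Lambda}$ tend to $\max_p\kappa(p)$.
\end{corollary}
\begin{proof}
Lemma~\ref{lm:value} gives $\rho(\eps)\le\gamma\phi(\eps)+\max_pg_\gamma(p)/\gamma+2/\gamma^2$. Choose $\gamma$ as in Step 2. The lower bound on $\omega$ follows from Lemma~\ref{lm:upper} and Theorem~\ref{th:local} for i.i.d.\ sources. Finally, $|\omega-\rho|\le\eps$.
\end{proof}

\subsubsection{Example: zero-one loss}
Suppose that $p$ has exactly $j$ modes, each of probability $p_{\max}$. By convexity, it suffices to consider distributions $\nu$ on the actions that guess a mode. For these, $\sigma^2(p,\nu)=p_{\max}(1-\sum_a\nu(a)^2)$, and hence $\kappa(p)^2=p_{\max}(1-1/j)$. The largest value is $1/4$, so on every finite alphabet
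\[
\omega(\eps)\sim\sqrt{\tfrac12\eps\log(1/\eps)}.
\]
For a binary stationary ergodic source, let $\tau$ be the probability that the next bit is exactly unbiased given the past. Then $\kappa_Q=\sqrt\tau/2$. Up to $o(\sqrt\Lambda)$, altering a fraction $\eps$ of the bits can lower the optimal error rate by $\sqrt{\tau\Lambda/2}$ and cannot raise it.

\subsection{Comparison with existing bounds}
For bounded losses and the Hamming metric, the Wasserstein bound in \cite[Theorem~5]{Xu} is linear in $\eps$. On $\sZ^n$ its constant is the Lipschitz constant of the Bayes predictor's average loss, which has order $n$ in the example of Section~\ref{sec:question}. Theorem~\ref{th:small} shows that no linear bound can hold uniformly in $n$ unless $H_\ell$ is affine. The chain-rule bounds for mismatched prediction \cite{MF} are uniform in $n$, but require $D(P\|Q)/n$ to be small. This divergence can be infinite when $\bar d(P,Q)=1/n$.

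\section{Application to prediction with distribution shift}\label{sec:shift}
\subsection{Minimax excess risk}
We return to a general metric $d$ and nonnegative loss $\ell$. Allowing $\psi$ to be a random choice among finitely many predictors, define
\[
R(Q,\eps)\deq\inf_\psi\ \sup_{\bar d(P,Q)\le\eps}\big\{\E_P[\bar\ell(Z^n,\psi)]-\bH(P)\big\}.
\]
A standard duality expresses this as the largest Bayesian minimum excess risk, in the terminology of \cite{XR}:
\begin{align}\label{eq:dual}
R(Q,\eps)=\max\Big\{\bH\Big(\sum_w\pi_wP^w\Big)-\sum_w\pi_w\bH(P^w)\Big\},
\end{align}
where the maximum is over finite mixtures with $\bar d(P^w,Q)\le\eps$ for every $w$. Indeed, the convex hull of $\{(P,\bH(P)):\bar d(P,Q)\le\eps\}$ is compact and finite-dimensional. The expected loss vectors $L$ of randomized predictors form a convex set. The minimax theorem for the payoff $\ip LP-s$, with $(P,s)$ in that hull, gives \eqref{eq:dual}.

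\begin{theorem}\label{th:risk}
Let $\rho_n(\eps)$ be the supremum of $R(Q,\eps)$ over $Q$ on $\sZ^n$. For every $\eps>0$,
\[
\sup_n\rho_n(\eps)=\lim_{n\to\infty}\rho_n(\eps)=\rho(\eps).
\]
The limit is unchanged if $Q$ is required to be a product distribution.
\end{theorem}
\begin{proof}
Take a mixture in \eqref{eq:dual}. Draw $W\sim\pi$, and given $W=w$, couple $X^n\sim Q$ optimally with $Y^n\sim P^w$. Then $W$ is independent of $X^n$, so
\[
I(W;Y^n)\le I(W;Y^n|X^n)\le H(Y^n|X^n)\le\sum_tH(Y_t|X_t,Y^{t-1}).
\]
With an independent uniform time $T$, the tuple $U=(T,Y^{T-1})$, $V=W$, $X=X_T$, $Y=Y_T$ is therefore $\eps$-admissible. The objective in \eqref{eq:dual} equals $H_\ell(Y|U)-H_\ell(Y|U,V)$, which proves $\rho_n\le\rho$.

Conversely, insert into \eqref{eq:dual} the whole mixture constructed in the proof of Theorem~\ref{th:modulus}. The two conclusions of Lemma~\ref{lm:key} give
$R(Q_n,\eps)\ge H_\ell(Y|U)-H_\ell(Y|U,V)-4\zeta-o(1)$.
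\end{proof}

\noindent{\bf Remark.} For $\ell\in[0,1]$ we have $|\rho(\eps)-\omega(\eps)|\le\eps$. The factor of two that arises in passing from entropy differences to excess risk, as in \cite[Section~5.2]{Xu}, is thus absent to first order in the setting of Theorem~\ref{th:small}. In Corollary~\ref{co:binary} the two quantities coincide exactly.

\subsection{Excess risk at a fixed source}
For the rest of this section, $d$ is the Hamming metric and $\ell\in[0,1]$.

\begin{theorem}\label{th:risklocal}
For every stationary ergodic source, $R(Q_n,\eps)\simeq\kappa_Q\sqrt{2\eps\log(1/\eps)}$.
\end{theorem}
\begin{proof}
The $\bar d$-ball is convex. By \eqref{eq:dual}, $R(Q_n,\eps)$ is at most the difference between the supremum and the infimum in Theorem~\ref{th:local}. For the lower bound, assume $\kappa_Q>0$ and use the mixtures in \eqref{eq:localmix}. The noise in Step 3 is memoryless, so $X_t$ is independent of $Y^{t-1}$ given $X_{-\infty}^{t-1}$. Hence \eqref{eq:replace} gives $\bH(P_n)\ge H_*-\eps$. By Lemma~\ref{lm:key}, the mixture itself has entropy at least $H_*-\eps-o(1)$. Now apply \eqref{eq:dual}, \eqref{eq:localmix} and \eqref{eq:sigma}.
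\end{proof}

\subsection{An explicit predictor}
Let $0<\eps\le1-1/|\sZ|$. Let $K$ be the memoryless channel on $\sZ^n$ that replaces each symbol, with probability $\eps$, by a uniformly chosen different one. Let $\tilde Q$ be its output law for input $Q$, and let $\gamma\ge0$ be a supergradient of $\Gamma$ at $\phi(\eps)$. At time $t$, compute $\tilde q_t=\tilde Q(\cdot|z^{t-1})$ and play an element of $\cL$ attaining
\begin{align}\label{eq:rule}
\min_{L\in\cL}\max_p\big\{\ip Lp-H_\ell(p)-\gamma D(p\|\tilde q_t)\big\}.
\end{align}
This is the estimation-to-decisions rule of Foster et al.\ \cite{FKQR}, applied to the smoothed model. Elements of $\cL$ can be realized to any accuracy by randomized actions.

\begin{theorem}\label{th:explicit}
For all $n$ and all $P,Q$ with $\bar d(P,Q)\le\eps$, this predictor has excess risk at most $\Gamma(\phi(\eps))$ under $P$.
\end{theorem}
\begin{proof}
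For an optimal coupling of $X^n\sim Q$ and $Y^n\sim P$, data processing gives
\[
D(P\|\tilde Q)\le D(P_{Y^n|X^n}\|K\,|\,Q)\le\E[-\log K(Y^n|X^n)]\le n\phi(\eps).
\]
By the argument for \eqref{eq:dual}, the value of \eqref{eq:rule} is the maximum over finite-valued pairs $(Y,V)$ of $H_\ell(Y)-H_\ell(Y|V)-\gamma D(P_{Y|V}\|\tilde q_t\,|\,P_V)$. The divergence is at least $I(Y;V)$, so this value is at most
\[
\sup_{r\ge0}\{\Gamma(r)-\gamma r\}=\Gamma(\phi(\eps))-\gamma\phi(\eps).
\]
Take $p=P_{Y_t|Y^{t-1}}$ in \eqref{eq:rule} and average over time and the past. By the chain rule, the excess risk is at most $\Gamma(\phi(\eps))-\gamma\phi(\eps)+\gamma D(P\|\tilde Q)/n$.
\end{proof}
By Theorem~\ref{th:small}, this guarantee is $(1+o(1))\rho(\eps)$ whenever $H_\ell$ is not affine. By \eqref{eq:Phi}, it equals $\rho(\eps)$ for both losses in Corollary~\ref{co:binary}.

\section{Possible improvements and extensions}
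Three questions remain open here.
\begin{itemize}[leftmargin=*]
\item Sources without ties. When $\kappa_Q=0$, Theorems~\ref{th:local} and~\ref{th:risklocal} give only $o(\sqrt\Lambda)$. For hidden Markov sources, one may expect the true order to depend on how often the predictive distribution comes close to a tie.
\item Finite horizons. The upper bounds in Theorems~\ref{th:modulus}, \ref{th:risk} and~\ref{th:explicit} hold for every $n$, but the matching constructions use long blocks. We have not determined how quickly $\omega_n$ and $\rho_n$ converge.
\item Continuous alphabets. An arbitrarily small change to a real number can carry arbitrarily much advice. An analogue of Theorem~\ref{th:modulus} therefore needs a regularity assumption, such as the Gaussian smoothing considered in \cite{PW}.
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lm:value}}
Let $L_v\in\cL$ be optimal given $V=v$, and let $\nu$ be the law of $L_V$. Put
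\[
F(v,y)=L_v(y)-\bar L_\nu(y)-\ip{L_v-\bar L_\nu}p,\qquad \Delta=\ip{\bar L_\nu}p-H_\ell(p)\ge0.
\]
Then $H_\ell(Y)-H_\ell(Y|V)=-\E[F(V,Y)]-\Delta$ and $|F|\le2$. Under $P_V\times p$, the function $F$ has mean zero and second moment $\sigma^2(p,\nu)$. The Donsker--Varadhan inequality and the bound $e^x\le1+x+x^2/2+|x|^3/4$ for $|x|\le1$ give
\[
-\E[F(V,Y)]\le\gamma I(Y;V)+\gamma\log\E_{P_V\times p}[e^{-F/\gamma}]
\le\gamma I(Y;V)+\frac{\sigma^2(p,\nu)}{2\gamma}+\frac2{\gamma^2}.
\]
Subtracting $\Delta$ proves the inequality.

Both $\sigma^2\in[0,\frac14]$ and $\Delta$ are continuous on the compact space of pairs $(p,\nu)$. Hence $g_\gamma$ is continuous, is nonincreasing in $\gamma$, and satisfies $\kappa^2/2\le g_\gamma\le1/8$. A maximizer has $\Delta\le1/(8\gamma)$. Every limit point $(p,\nu)$ of maximizers as $\gamma\to\infty$ therefore has $\Delta=0$, which means that $\nu$ is supported on $\cL(p)$. Applying this with $p$ fixed, and then with $p$ also maximized, proves both limits. \qed

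\section{Proof of Lemma~\ref{lm:transfer}}
Write $\cT_t=(X_{-\infty}^{t-1},Y^{t-1})$. By the chain rule, both $H(X^n|X_{-\infty}^0)$ and $H(Y^n|X_{-\infty}^0)$ are at most $\sum_tH(X_t,Y_t|\cT_t)$. Fano's inequality and concavity of $\phi$ then give
\[
H(X^n|X_{-\infty}^0)\le\sum_tH(X_t|\cT_t)+n\phi(\eps),\qquad
H(Y^n|X_{-\infty}^0)\le\sum_tH(Y_t|\cT_t)+n\phi(\eps).
\]
The first inequality is \eqref{eq:leak}. By data processing and stationarity,
\[
I(Y^n;X_{-\infty}^0)\le I(X^n;X_{-\infty}^0)=H(X^n)-nH(X_1|X_{-\infty}^0)=o(n).
\]
The second inequality thus gives $\sum_tI(Y_t;X_{-\infty}^{t-1}|Y^{t-1})\le n\phi(\eps)+o(n)$, with an error term depending only on the source.

Use the norm $\|a\|=(\frac1n\sum_t\E[a_t^2])^{1/2}$, and pass from $p_t$ to $p'_t$ through $P_{X_t|\cT_t}$ and $P_{Y_t|\cT_t}$. Pinsker's inequality bounds the first and last steps. The middle step has total variation at most $\PP[X_t\ne Y_t|\cT_t]$. Consequently,
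\begin{align}\label{eq:L2}
\|\TV(p_t,p'_t)\|\le\sqrt{2\phi(\eps)}+\sqrt\eps+o(1)\qquad\text{as }n\to\infty.
\end{align}

Fix $k$, and define $A:\sZ^k\to[0,1]^\sZ$ by $A(X_{-k}^{-1})=\E[L(p_0)|X_{-k}^{-1}]$, arbitrarily on words of probability zero. By martingale convergence,
\[
\xi_k\deq\big(\E\|L(p_0)-A(X_{-k}^{-1})\|_\infty^2\big)^{1/2}\to0\qquad\text{as }k\to\infty.
\]
For $t>k$,
\[
\E\ip{A(X_{t-k}^{t-1})}{p_t}=\E[A(X_{t-k}^{t-1})(X_t)],\qquad
\E\ip{A(Y_{t-k}^{t-1})}{p'_t}=\E[A(Y_{t-k}^{t-1})(Y_t)].
\]
It follows that $|\E\ip{A(X_{t-k}^{t-1})}{p'_t-p_t}|\le2\PP[X_{t-k}^t\ne Y_{t-k}^t]$. These bounds sum to at most $2(k+1)n\eps$. For the remainder $L(p_t)-A(X_{t-k}^{t-1})$, use Cauchy--Schwarz and \eqref{eq:L2}. With the supremum taken over $\eps$-perturbations,
\[
\limsup_n\,\sup\Big|\frac1n\sum_t\E\ip{L(p_t)}{p'_t-p_t}\Big|
\le2\xi_k\big(\sqrt{2\phi(\eps)}+\sqrt\eps\big)+2(k+1)\eps.
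\]
Divide by $\sqrt\Lambda$, let $\eps\to0$, and then let $k\to\infty$. This proves \eqref{eq:transfer}. \qed

\begin{thebibliography}{99}\small
\bibitem{GD} P. D. Gr\"unwald and A. P. Dawid, ``Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory,'' \emph{Ann. Statist.}, vol.~32, 2004.
\bibitem{FMG} M. Feder, N. Merhav, and M. Gutman, ``Universal prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\bibitem{GN} M. Ghosh and S. Nandakumar, ``Predictive complexity and generalized entropy rate of stationary ergodic processes,'' in \emph{Proc. ALT}, 2012.
\bibitem{Xu} A. Xu, ``Continuity of generalized entropy and statistical learning,'' arXiv:2012.15829.
\bibitem{Shields} P. C. Shields, \emph{The Ergodic Theory of Discrete Sample Paths}. AMS, 1996.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
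\bibitem{DKL} T. Downarowicz, D. Kwietniak, and M. {\L}{\c a}cka, ``Uniform continuity of entropy rate with respect to the $\bar f$-pseudometric,'' arXiv:2007.14496.
\bibitem{GHN} O. Gossner, P. Hern\'andez, and A. Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol.~74, 2006.
\bibitem{CZ} P. Cuff and L. Zhao, ``Coordination using implicit communication,'' arXiv:1108.3652.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{ILL} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. STOC}, 1989.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{Vovk} V. Vovk, ``A game of prediction with expert advice,'' \emph{J. Comput. Syst. Sci.}, vol.~56, 1998.
\bibitem{Strat} R. L. Stratonovich, \emph{Theory of Information and its Value}. Springer, 2020.
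\bibitem{ERW} T. van Erven, M. D. Reid, and R. C. Williamson, ``Mixability is Bayes risk curvature relative to log loss,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.
\bibitem{MW} Z. Mhammedi and R. C. Williamson, ``Constant regret, generalized mixability, and mirror descent,'' arXiv:1802.06965.
\bibitem{AB} C. D. Aliprantis and K. C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed. Springer, 2006.
\bibitem{MF} N. Merhav and M. Feder, ``Universal prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{XR} A. Xu and M. Raginsky, ``Minimum excess risk in Bayesian learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{FKQR} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, ``The statistical complexity of interactive decision making,'' arXiv:2112.13487.
\end{thebibliography}

\end{document}
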